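\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\bfx}{\mathbf{X}}

\title{Error bounds for the prediction of functional ARMA processes\\ with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the loss incurred when a functional ARMA$(p,q)$ process is predicted from its first $d$ principal component scores.
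Klepsch, Kl\"uppelberg and Wei bounded the mean squared distance between this vector predictor and the functional best linear predictor.
Their theorem is derived here in a few lines from Pythagoras' theorem and the triangle inequality.
One estimate covers both of their cases, lowers their constant from $4$ to $1$, and removes their summability condition on the eigenvalues.
A closing example shows that the constant $1$ is optimal.
\end{abstract}

\section{Introduction}\label{s1}

A \emph{functional time series} is a sequence of random curves, such as the daily velocity profiles recorded at one point of a highway.
A common way to forecast it is to keep the first $d$ \emph{principal component scores} of each curve, predict the resulting vector, and turn this vector back into a curve.
The discarded scores may carry information about the future, so one would like to know how far this forecast is from the best linear forecast based on the whole curves.

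The theory of best linear prediction in function spaces is developed in Bosq \cite{bosq,bosq2014}.
Aue et al.\ \cite{aue}, Theorem~3.2, bound the 1-step error of the score-based forecast for functional AR$(p)$ processes with Hilbert-Schmidt coefficients.
Klepsch et al.\ \cite{kkw} treat functional ARMA$(p,q)$ processes and arbitrary horizons.
Their main result, Theorem~4.9, bounds the distance between the two predictors when the functional predictor has either Hilbert-Schmidt coefficients, or bounded coefficients and the eigenvalues of the covariance operator have summable square roots.
Their Theorem~4.11 converts this into a bound for the prediction error.
Klepsch and Kl\"uppelberg \cite{kk} let the dimension grow with the sample size.
Convergence results for dimension-reduced predictors that do not require bounded coefficients are given by Klebanov et al.\ \cite{kss}, Section~4.3, and, for estimated predictors, by Seo \cite{seo}.

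The proof in \cite{kkw} works in coordinates.
It writes the functional predictor with $d\times\infty$ block matrices, subtracts two systems of orthogonality relations, and splits the distance into two parts at the cost of a factor $4$.
The remainder is expanded into a fourfold sum of covariances, and the estimate is completed separately in the two cases.

Here we avoid these steps.
Among all linear forecasts built from $d$ scores, the vector predictor is the one \emph{closest to the projected functional predictor}.
Any such forecast therefore gives an upper bound for the distance.
We take the one obtained by truncating the coefficients of the functional predictor, and the triangle inequality finishes the proof.
The resulting bound implies those of \cite{kkw} and \cite{aue}.
One display in Theorem~4.11(ii) of \cite{kkw} has a misplaced square; we prove the version that its proof there yields, and show that the printed version fails.

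The ingredients are classical.
The closest-point property is a form of the tower property of orthogonal projections, stated for linear prediction in \cite{kss}, Theorem~4.5(b) and (f), and familiar from Galerkin methods as C\'ea's lemma.
Nested prediction spaces are used in \cite{kk}, Theorem~4.5.
The truncated coefficients appear in \cite{kkw} and, as we recall it, already serve as a competitor for the total error in the proof of Theorem~3.2 of \cite{aue}.
One special case of identity \eqref{pyth} below occurs in \cite{kkw}, after the main theorem has been proved.
Our contribution is to use this identity first and for every competitor, and to estimate the remainder without coordinates.

Section~\ref{s2} fixes the notation, and Section~\ref{s3} recalls the model.
The two predictors are defined in Sections~\ref{s41} and~\ref{s42}.
Section~\ref{s43} contains the bounds and their complete proofs.
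Section~\ref{s5} tests them on an example.

\section{Methodology}\label{s2}

Let $H$ be a real separable Hilbert space of infinite dimension, for instance $L^2([0,1])$.
We write $\call$ and $\cals$ for the bounded and the Hilbert-Schmidt operators on $H$; their norms satisfy $\|\cdot\|_\call\le\|\cdot\|_\cals$.
The square integrable $H$-valued random functions form a Hilbert space $L^2_H$ with inner product $E\langle X,Y\rangle$ and norm
\[
\|X\|_{L^2}:=(E\|X\|^2)^{1/2}.
\]
We use the projection theorem: a closed subspace of a Hilbert space contains exactly one point closest to a given point, and it is characterised by the difference being orthogonal to the subspace.

Throughout, $(X_k)_{k\in\Z}$ is a centred, weakly stationary sequence in $L^2_H$.
Its covariance operator $C_X=E[\langle X_0,\cdot\rangle X_0]$ has an orthonormal basis of eigenfunctions $(\nu_l)_{l\in\N}$, with eigenvalues $\lambda_l=E\langle X_k,\nu_l\rangle^2$.
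As in \cite{kkw}, these are arranged in decreasing order.
For $d\in\N$ let $P_d$ be the orthogonal projection of $H$ on $A_d:=\operatorname{span}\{\nu_1,\dots,\nu_d\}$, and put $Q_d:=I-P_d$.
Parseval's equality gives $\sum_l\lambda_l=E\|X_0\|^2<\infty$ and, for every $k\in\Z$,
\begin{equation}\label{tail}
E\|Q_dX_k\|^2=\sum_{l>d}\lambda_l=:\tau_d\to0,\quad d\to\infty.
\end{equation}

\section{Functional ARMA processes}\label{s3}

The model plays no part in our proofs.
We only check that it belongs to the setting of Section~\ref{s2}.

Let $(\eps_k)_{k\in\Z}$ be white noise in $L^2_H$; i.e., the $\eps_k$ are centred, share one covariance operator, and have vanishing cross-covariance operators.
For $\phi_i,\theta_j\in\call$ the functional ARMA$(p,q)$ equations are
\begin{equation}\label{arma}
X_k=\sum_{i=1}^p\phi_iX_{k-i}+\eps_k+\sum_{j=1}^q\theta_j\eps_{k-j},\quad k\in\Z.
\end{equation}
Define $\Phi$ on $H^p$ by $\Phi(x_1,\dots,x_p):=(\sum_i\phi_ix_i,x_1,\dots,x_{p-1})$.

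\begin{assumption}[\cite{kkw}, Assumption~3.7]\label{stable}
$\|\Phi^{j_0}\|_\call<1$ for some $j_0\in\N$.
\end{assumption}

The usual argument (cf.\ \cite{bosq}, Theorem~3.1) gives a unique stationary solution.
With $R_k:=(\eps_k+\sum_j\theta_j\eps_{k-j},0,\dots,0)$ and $S_k:=(X_k,\dots,X_{k-p+1})$, equation \eqref{arma} reads $S_k=\Phi S_{k-1}+R_k$.
Submultiplicativity gives $\sum_j\|\Phi^j\|_\call<\infty$, so $\sum_{j\ge0}\Phi^jR_{k-j}$ converges in mean square to a centred, stationary and causal solution.
The difference $(D_k)$ of two stationary solutions is bounded in mean square and satisfies $D_k=\Phi^jD_{k-j}$ for all $j$, so it vanishes.

\section{Prediction of functional ARMA processes}\label{s4}

Fix $n,h\in\N$.
We recall the two predictors of $X_{n+h}$ that are compared in \cite{kkw}, and then bound their distance.

\subsection{The vector best linear predictor}\label{s41}

Let $\bfx_k:=(\langle X_k,\nu_1\rangle,\dots,\langle X_k,\nu_d\rangle)^\top$, and let $\|\cdot\|_2$ be the Euclidean norm.
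The \emph{vector best linear predictor} $\wh\bfx_{n+h}$ minimises $E\|\bfx_{n+h}-\mathbf Y\|_2^2$ over the finite-dimensional space of all $\mathbf Y=\sum_{i=1}^n\mathbf A_i\bfx_i$ with real $d\times d$ matrices $\mathbf A_i$.
Its functional form $\wh X_{n+h}$ is its image under the isometry $y\mapsto\sum_{l\le d}y_l\nu_l$ from $\R^d$ onto $A_d$.

This isometry sends $\bfx_k$ to $P_dX_k$, and turns the $d\times d$ matrices into the operators $P_daP_d$ with $a\in\call$.
The definition thus says that
\begin{equation}\label{vecdef}
\wh X_{n+h}\ \text{ minimises }\ \|P_dX_{n+h}-Y\|_{L^2}\ \text{ over }\ Y\in M_d,
\end{equation}
where $M_d:=\{\sum_{i=1}^nP_da_iP_dX_i:\ a_1,\dots,a_n\in\call\}$.

\subsection{The functional best linear predictor}\label{s42}

Let $G$ be the closure in $L^2_H$ of $\{\sum_{i=1}^na_iX_i:\ a_1,\dots,a_n\in\call\}$.
Then $M_d\subseteq G$.
Also $P_dG\subseteq G$, since $P_d$ is continuous on $L^2_H$ and preserves the form of these sums.
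The \emph{functional best linear predictor} $\wh X^G_{n+h}$ is the orthogonal projection of $X_{n+h}$ on $G$, and its error is
\[
\sigma^2_{n,h}:=E\|X_{n+h}-\wh X^G_{n+h}\|^2.
\]
Let $\wh\bfx^G_{n+h}:=(\langle\wh X^G_{n+h},\nu_1\rangle,\dots,\langle\wh X^G_{n+h},\nu_d\rangle)^\top$.
By the isometry, the distance to be bounded is
\begin{equation}\label{Delta}
\Delta_d:=E\|\wh\bfx_{n+h}-\wh\bfx^G_{n+h}\|_2^2=\|P_d\wh X^G_{n+h}-\wh X_{n+h}\|_{L^2}^2.
\end{equation}
Both cases of the theorem in \cite{kkw} include the following hypothesis.

\begin{assumption}\label{rep}
$\wh X^G_{n+h}=\sum_{i=1}^ng_iX_i$ for some $g_1,\dots,g_n\in\call$.
\end{assumption}

\begin{remark}
Following \cite{bosq2014}, the hypothesis is also expressed in \cite{kkw} by a covariance equation.
That equation states that $R:=X_{n+h}-\sum_ig_iX_i$ has zero cross-covariance with $X_1,\dots,X_n$.
It implies Assumption~\ref{rep} with the same $g_i$: for $a\in\call$ we get $E\langle R,aX_i\rangle=\sum_lE[\langle R,\nu_l\rangle\langle X_i,a^*\nu_l\rangle]=0$, so $R\perp G$.
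\end{remark}

\subsection{Error bounds}\label{s43}

\begin{theorem}\label{main}
Let $(X_k)_{k\in\Z}$ be centred and weakly stationary, and let Assumption~\ref{rep} hold.
Then for all $d\in\N$,
\[
E\|\wh\bfx_{n+h}-\wh\bfx^G_{n+h}\|_2^2\le\kappa_d^2\,\tau_d,
\qquad\text{where}\quad\kappa_d:=\sum_{i=1}^n\|g_iQ_d\|_\call .
\]
The right-hand side tends to $0$ as $d\to\infty$.
\end{theorem}

The proof rests on one identity, which does not need Assumption~\ref{rep}.

\begin{lemma}\label{lem}
For every $Y\in G$,
\begin{equation}\label{pyth}
\|P_dX_{n+h}-Y\|_{L^2}^2=\|P_d(X_{n+h}-\wh X^G_{n+h})\|_{L^2}^2+\|P_d\wh X^G_{n+h}-Y\|_{L^2}^2.
\end{equation}
\end{lemma}

\begin{proof}
Both $W:=P_d\wh X^G_{n+h}-Y$ and $P_dW$ lie in $G$.
Hence the cross term vanishes:
\[
E\langle P_d(X_{n+h}-\wh X^G_{n+h}),W\rangle=E\langle X_{n+h}-\wh X^G_{n+h},P_dW\rangle=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
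The first term on the right of \eqref{pyth} does not depend on $Y$.
So $\wh X_{n+h}$, which by \eqref{vecdef} minimises the left-hand side over $M_d$, also minimises the last term:
\begin{equation}\label{closest}
\sqrt{\Delta_d}=\min_{Y\in M_d}\|P_d\wh X^G_{n+h}-Y\|_{L^2}.
\end{equation}
Choose $Y=\sum_iP_dg_iP_dX_i$.
The triangle inequality, $Q_d=Q_d^2$ and \eqref{tail} give
\begin{equation}\label{triangle}
\sqrt{\Delta_d}\le\Big\|P_d\sum_{i=1}^ng_iQ_dX_i\Big\|_{L^2}
\le\sum_{i=1}^n\|g_iQ_d\|_\call\,\|Q_dX_i\|_{L^2}=\kappa_d\sqrt{\tau_d}.
\end{equation}
Finally, $\kappa_d\le\sum_i\|g_i\|_\call$ and $\tau_d\to0$.
\end{proof}

The same identity bounds the prediction error.

\begin{theorem}\label{total}
Under the conditions of Theorem~\ref{main}, for all $d\in\N$,
\[
\sigma_{n,h}^2\le E\|X_{n+h}-\wh X_{n+h}\|^2\le\sigma_{n,h}^2+(1+\kappa_d^2)\,\tau_d .
\]
In particular, the prediction error tends to $\sigma^2_{n,h}$ as $d\to\infty$.
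\end{theorem}

\begin{proof}
The lower bound holds because $\wh X_{n+h}\in G$.
For the upper bound, split the error along $A_d^\perp$ and $A_d$, and use \eqref{pyth} with $Y=\wh X_{n+h}$:
\begin{equation}\label{split}
E\|X_{n+h}-\wh X_{n+h}\|^2=\tau_d+\|P_dX_{n+h}-\wh X_{n+h}\|_{L^2}^2\le\tau_d+\sigma^2_{n,h}+\Delta_d.
\end{equation}
Now apply Theorem~\ref{main}.
\end{proof}

It remains to read off the bounds in the form in which \cite{kkw} states them.

\begin{corollary}\label{source}
Let $(X_k)_{k\in\Z}$ be a centred stationary solution of \eqref{arma}, for instance the one given by Assumption~\ref{stable}, and let Assumption~\ref{rep} hold.\\[1mm]
(i) If $\sum_l\sqrt{\lambda_l}<\infty$, put
\[
\beta_d:=\Big(\sum_{i=1}^n\|g_i\|_\call\Big)^2\Big(\sum_{l>d}\sqrt{\lambda_l}\Big)^2.
\]
(ii) If $g_1,\dots,g_n\in\cals$, put
\[
\beta_d:=s_d^2\sum_{l>d}\lambda_l,\qquad
s_d:=\sum_{i=1}^n\Big(\sum_{l>d}\|g_i\nu_l\|^2\Big)^{1/2}\le\sum_{i=1}^n\|g_i\|_\cals.
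\]
In either case $\beta_d$ is finite, $\beta_d\to0$ as $d\to\infty$, and for all $d\in\N$,
\[
E\|\wh\bfx_{n+h}-\wh\bfx^G_{n+h}\|_2^2\le\beta_d,
\qquad
E\|X_{n+h}-\wh X_{n+h}\|^2\le\sigma^2_{n,h}+\beta_d+\tau_d.
\]
\end{corollary}

\begin{proof}
In both cases $\kappa_d^2\tau_d\le\beta_d$.
For (i) use $\|g_iQ_d\|_\call\le\|g_i\|_\call$ and $\tau_d\le(\sum_{l>d}\sqrt{\lambda_l})^2$.
For (ii) use $\|g_iQ_d\|_\call^2\le\|g_iQ_d\|_\cals^2=\sum_{l>d}\|g_i\nu_l\|^2$.
Finiteness and convergence of $\beta_d$ hold because the sums over $l>d$ are tails of convergent series.
\end{proof}

With $4\beta_d$ in place of $\beta_d$, the first inequality is Theorem~4.9 of \cite{kkw}.
The second is then their Theorem~4.11, with the misprint discussed in Section~\ref{s5} corrected.
For a causal AR$(p)$ process with $n\ge p$ and $h=1$, the second inequality in case (ii) is Theorem~3.2 of \cite{aue}.

The next two remarks are by-products and are not needed above.

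\begin{remark}\label{single}
In case (ii) a single eigenvalue can replace the tail sum in the bound for $\Delta_d$.
The scores of $X_i$ are uncorrelated, so
\[
\|g_iQ_dX_i\|_{L^2}^2=\sum_{l>d}\lambda_l\|g_i\nu_l\|^2\le\lambda_{d+1}\|g_iQ_d\|_\cals^2.
\]
The first inequality in \eqref{triangle} and the triangle inequality then give $\Delta_d\le\lambda_{d+1}s_d^2$.
\end{remark}

\begin{remark}
The two convergence statements hold without Assumption~\ref{rep} (compare \cite{kss}, Section~4.3).
Given $\delta>0$, the definition of $G$ provides $a_i\in\call$ with $\|\wh X^G_{n+h}-\sum_ia_iX_i\|_{L^2}\le\delta$.
Choosing $Y=\sum_iP_da_iP_dX_i$ in \eqref{closest} gives
\[
\sqrt{\Delta_d}\le\delta+\sqrt{\tau_d}\sum_{i=1}^n\|a_i\|_\call,\quad d\in\N.
\]
Hence $\Delta_d\to0$, and by \eqref{split} the prediction error tends to $\sigma^2_{n,h}$.
\end{remark}

\section{An autoregressive example}\label{s5}

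Fix $c>0$, $0<\eta<1$ and an orthonormal basis $(e_l)_{l\in\N}$ of $H$.
Let $\eps_k=\sum_l\xi_{k,l}e_l$, where the $\xi_{k,l}$ are independent centred normal variables with variance $1$ for $l=1,2$ and $2^{2-l}\eta$ for $l\ge3$.
Put $\phi x:=c\langle x,e_2\rangle e_1$.
Since $\phi^2=0$, the equation $X_k=\phi X_{k-1}+\eps_k$ satisfies Assumption~\ref{stable}, and its stationary solution is
\[
X_k=\eps_k+c\,\xi_{k-1,2}\,e_1.
\]
The covariance operator is diagonal, with $\nu_l=e_l$, $\lambda_1=1+c^2$, $\lambda_2=1$ and $\tau_1=1+\eta$.

Take $d=h=1$ and any $n$.
As $\eps_{n+1}\perp G$, we have $\wh X^G_{n+1}=\phi X_n=c\,\xi_{n,2}e_1$ and $\sigma^2_{n,1}=2+\eta$.
Thus we may take $g_n=\phi\in\cals$ and $g_i=0$ for $i<n$, which gives $\kappa_1=s_1=c$.
The first scores $\xi_{k,1}+c\,\xi_{k-1,2}$, $k\in\Z$, are independent, so $\wh X_{n+1}=0$.
Therefore
\begin{equation}\label{ex}
\Delta_1=c^2\qquad\text{and}\qquad E\|X_{n+1}-\wh X_{n+1}\|^2=\sigma^2_{n,1}+c^2.
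\end{equation}

Theorem~\ref{main} gives the bound $c^2(1+\eta)$ for $\Delta_1$.
Letting $\eta\to0$ shows that its constant $1$ cannot be lowered.
The bound of Remark~\ref{single} is attained exactly.

The example also explains the correction to Theorem~4.11(ii) in the arXiv version of \cite{kkw}.
In our notation, the excess error is bounded there by $(4s_d+1)\tau_d$, whereas substituting their Theorem~4.9, as their proof does, gives $(4s_d^2+1)\tau_d$.
The square is necessary: for $c=10$ and $\eta=1/2$ the excess in \eqref{ex} is $100$, while $(4s_1+1)\tau_1=61.5$.
The accompanying inequality $s_d\le\sum_i\|g_i\|^2_\cals$ has a square too many, and fails here for $c<1$.
Their Theorem~4.9 is not affected.

\section{Conclusions}

We have shown that the vector best linear predictor is the best approximation of the projected functional predictor by a linear function of the retained scores.
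Comparing it with one explicit approximation proves the main theorem of \cite{kkw}, with constant $1$ in place of $4$ and without a distinction of cases.

The bound of Theorem~\ref{main} needs neither Hilbert-Schmidt coefficients nor summable square roots of the eigenvalues.
Stationarity enters only through \eqref{tail}, so the result applies to every centred weakly stationary functional time series whose best linear predictor has bounded coefficients.
As in \cite{kkw}, the second order structure is taken as known, and estimation errors are not considered.

\end{document}
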